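# Concentration Thresholds for Count Vectors under Exact Network Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oikonomou studied how count vectors that obey linear constraints up to a tolerance concentrate around the maximizer of a generalized relative entropy when the data are scaled up. With $m$ categories, and with the entries of the maximizer and of the prior in a fixed interval $[1,K]$, his threshold for relative $\ell_\infty$ accuracy $\vartheta$ is at least of order $m\ln m/\vartheta^2$. We treat constraints given by a network matrix and integer data, a class containing both of his examples, and impose them with no tolerance. For $k$ such constraints, $l$ of them inequalities, we show in the same regime that an integer scaling factor of order $(l+\ln(m/\varepsilon))/\vartheta^2+\sqrt k/\vartheta$ brings all but a fraction $\varepsilon$ of the realizations within accuracy $\vartheta$. Each of the three terms is needed, and the statement is false for general integer matrices. For square tables with bounds on their margins the logarithmic term alone suffices.

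**Contents.** 1 Introduction. 2 The generalized relative entropy under network constraints. 3 Conditioned Poisson vectors and I-divergence. 4 Concentration around the maximizing vector. 5 Large problems: scaling and the threshold. 6 Examples. 7 Conclusion. Appendices A and B.

# 1 Introduction

Explicit bounds on entropy concentration under linear constraints were obtained for frequency vectors by Oikonomou and Grünwald [OG16]. Oikonomou extended them to count vectors of unknown sum in [Oik17], and to count vectors with a prior $\mu$ in [Oik24]. The main result of [Oik24], its Theorem 6.1, gives a *concentration threshold*. When the data of the constraints are multiplied by a factor $c$ above the threshold, nearly all realizations have a count vector close to the maximizer $cx^*$ of the generalized relative entropy.

That threshold grows quickly with the number $m$ of categories. Call a problem *$K$-balanced* if $m\ge2$ and all entries of $\mu$ and $x^*$ lie in $[1,K]$. For such problems, (6.8) and (6.10) of [Oik24] give a threshold at least of order $m\ln m/\vartheta^2$ for relative $\ell_\infty$ accuracy $\vartheta$. The constraints must also be relaxed by a positive tolerance.

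Here we improve the $\ell_\infty$ part of that theorem for *network constraints* with integer data. These include flow conservation, bounds on the margins of a table, bounds on nested subtotals, and both examples of [Oik24]. The constraints are imposed exactly. If there are $k$ of them and $l$ are inequalities, our threshold for a $K$-balanced problem and an exceptional fraction $\varepsilon$ is at most

$$C_K\left(\frac{l+\ln(m/\varepsilon)}{\vartheta^2}+\frac{\sqrt k}{\vartheta}\right).\tag{1.1}$$

So the number of categories enters through its logarithm, the number of inequalities linearly, and the number of equalities through its *square root*. All three orders are attained. For a $K$-balanced $N\times N$ table with bounds on its margins, the threshold falls from order $N^2\ln N$ to order $\ln N$.

A usual route to concentration under constraints is to bound the probability of a deviation for independent variables, and then divide by the probability that they satisfy the constraints. Barvinok [Bar10] and Lyu and Mukherjee [LM24] use it for random tables; see [DLP26] for Poisson tables. With $k$ independent equations the divisor is exponentially small in $k$. For a single coordinate this route therefore gives nothing until $\vartheta^2c$ is of order $k$.

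We avoid the division by locating the *mean* of a Poisson vector conditioned on the constraints. Kelly [Kel86] related such laws to a convex program in the scaling limit of a fixed loss network. Our Lemma 3.3 gives a relation at every size: the mean lies below a vector of maximum entropy form, by at most 1 in each coordinate and by at most $k$ in total. The proof uses the discrete Prékopa–Leindler inequality of Klartag and Lehec [KL19].

§2 describes the setting and §3 treats conditioned Poisson vectors. §4 proves concentration for a problem of fixed size, whose sum need not be known. §5 contains the main result, Theorem 5.1, which does not assume balance. §6 gives lower bounds.

Theorem 6.1 of [Oik24] also treats concentration in entropy value, and the dominance of a single count vector over all distant ones. We do not improve those parts, and Example 6.3 shows that the second needs a factor at least linear in $m$. Example 6.2 shows that the network assumption cannot simply be dropped. Our constants are explicit but large, so the gain is for problems with many categories.

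# 2 The generalized relative entropy under network constraints

**Notation.** For $x\in\mathbb R^m_+$ we write $|x|=\sum_ix_i$, and $x_{\min},x_{\max}$ for its extreme entries. Inequalities, quotients and logarithms of vectors are taken entry by entry. The I-divergence and the Hellinger distance are

$$\mathcal D(x\|y)\triangleq\sum_i\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big),\qquad h(x,y)\triangleq\Big(\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\Big)^{1/2}.$$

We also apply $\mathcal D$ to scalars. We use the standard inequalities

$$\big(\sqrt{|x|}-\sqrt{|y|}\big)^2\le h^2(x,y)\le\mathcal D(x\|y)\le\sum_i\frac{(x_i-y_i)^2}{y_i},\qquad h^2(x,y)\le|x|+|y|.\tag{2.1}$$

## 2.1 Count vectors and their realizations

Fix a prior $\mu>0$. As in [Oik24], the number of realizations of $\nu\in\mathbb N^m$ and the generalized relative entropy of $x\in\mathbb R_+^m$ are

$$\#_\mu\nu\triangleq|\nu|!\prod_i\frac{\mu_i^{\nu_i}}{\nu_i!},\qquad G(x\|\mu)\triangleq-\sum_ix_i\ln\frac{x_i}{\mu_i}+|x|\ln|x|.$$

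For a set of count vectors, $\#_\mu$ denotes the sum over the set. When $\mu$ is integral, $\#_\mu\nu$ counts allocations of balls to bins, with $\mu_i$ bins in category $i$. When $|\mu|=1$ it is the probability used in §7 of [Oik24]. We treat the two formulations together.

## 2.2 Network constraints

Take a directed graph on $k+1$ vertices with two kinds of arcs. There are $m$ *category arcs*, and there are $k$ *constraint arcs* that form a spanning tree when directions are ignored. Given values $x\in\mathbb R^m$ on the category arcs, exactly one assignment $Mx\in\mathbb R^k$ to the constraint arcs makes inflow equal to outflow at every vertex. The matrices $M$ arising in this way are the *network matrices* ([Sch86], §19.3).

A *network system* is a set

$$\mathcal C\triangleq\{x\in\mathbb R_+^m:\ b^-\le Mx\le b^+\},\tag{2.2}$$

where the entries of $b^\pm$ are integers or $\pm\infty$. We assume that $\mathcal C$ is non-empty and bounded. Let $l$ be the number of rows with $b^-_j<b^+_j$, so a two-sided inequality counts once.

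Network matrices are totally unimodular. Hence $\mathcal C$ is the convex hull of $X\triangleq\mathcal C\cap\mathbb N^m$ ([Sch86], Ch. 19). For $Y\subseteq X$ we write

$$\Pr(Y)\triangleq\#_\mu Y/\#_\mu X.$$

**Example 2.1.** A star-shaped tree gives bounds on the net outflow at the vertices of any directed graph.

Next, call a family of sets of categories *laminar* if any two of its members are nested or disjoint. Bounds on the subtotals over the members of two laminar families form a network system. To see this, take a root and one vertex for each set, and regard the root as the parent of the maximal sets. Direct the constraint arcs from parent to child in the first family, and from child to parent in the second. Let category $i$ run from the smallest set of the first family containing $i$ to the smallest such set of the second, using the root when there is none.

This covers tables with bounds on their margins, and Example 2.1 of [Oik24]. It also covers the traffic problem in Example 8.1 there. One family consists of the four origins and $\{23,24\}$, and the other of $\{31,41\}$ and $\{14,24,34\}$.

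## 2.3 Maximization and growth

Let $x^*$ maximize $G(\cdot\|\mu)$ over $\mathcal C$. Put $G^*=G(x^*\|\mu)$, $s^*=|x^*|$ and $\chi^*=x^*/s^*$. As in Remark 2.4 of [Oik24], we assume $x^*>0$. By the KKT conditions, the gradient

$$g\triangleq\nabla G(x^*\|\mu)=\ln(\mu/\chi^*)$$

then lies in the row space of $M$.

We need a constant $\kappa\in(0,1]$ such that

$$G^*-G(x\|\mu)\ge\kappa\,h^2(x,x^*)\qquad\text{for all }x\in\mathcal C.\tag{2.3}$$

We say that the *sum is fixed* if $|x|$ is constant on $\mathcal C$.

**Proposition 2.2.**

1. *If the sum is fixed, (2.3) holds with $\kappa=1$.*
2. *If $G^*\ne0$, put $H=|G^*|/s^*$ and $\omega=\max_ig_i-\min_ig_i$. Then (2.3) holds with*
$$1/\kappa=2+4\max(1/H,\ \omega^2/H^2).$$

From now on we assume one of these two cases, and define

$$\Gamma\triangleq\begin{cases}1,&\text{if the sum is fixed},\\10^4/\kappa^2,&\text{otherwise}.\end{cases}\tag{2.4}$$

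If $\mu\ge1$ and $m\ge2$, then $G^*>0$ automatically. In a $K$-balanced problem we have $\omega\le2\ln K$ and $H\ge\ln(1+1/K)$, so $\Gamma$ is bounded in terms of $K$ alone.

**Remark 2.3.** For density priors the growth constant must depend on the prior. Take $\mathcal C=\{x_1=\dots=x_m\in[1,2]\}$, and let $\mu$ be a non-uniform density tending to the uniform one. Then $x^*=(1,\dots,1)$, while $G^*-G(2x^*\|\mu)\to0$. So the prior-free growth bound in Lemma 5.2 of [Oik24] does not hold for all density priors. We make no use of that lemma.

# 3 Conditioned Poisson vectors and I-divergence

For $p>0$ in $\mathbb R^m$, let $Q_p$ be the law on $X$ proportional to $\prod_ip_i^{\nu_i}/\nu_i!$, and let $\bar\nu$ be its mean. We have $\bar\nu>0$, because $x^*>0$ is a convex combination of points of $X$. We show that each coordinate stays close to its mean, and that the mean nearly minimizes $\mathcal D(\cdot\|p)$ over $\mathcal C$. Proofs not given in the text are in the appendices.

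## 3.1 An exchange inequality

Consider any finite directed graph. Give each arc $a$ a weight $w_a:\mathbb Z\to\mathbb R_+$ that is log-concave and supported on an interval. For an integer flow $\varphi$, let $\partial\varphi$ be its vector of net outflows, and put

$$Z(\beta)\triangleq\sum_{\partial\varphi=\beta}\ \prod_aw_a(\varphi_a).$$

Write $1_u$ for the unit vector at the vertex $u$.

**Lemma 3.1.** *Let $\beta,\beta',\gamma,\gamma'$ be integer vectors with $\beta+\beta'=\gamma+\gamma'$ and $\gamma-\gamma'=1_u-1_v$, where the vertices $u,v$ may coincide. Then*
$$Z(\beta)Z(\beta')\le Z(\gamma)Z(\gamma').$$

The case $u=v$ is midpoint log-concavity. Leake and Mohammadi Yekta [LMY26] proved this property for lattice point counts of all unimodular systems, and we claim no novelty for that case. The case $u\ne v$ is what locates the mean.

The first consequence is that the coordinates have Poisson tails. Such tails are familiar for ultra log-concave laws [AMM22].

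**Proposition 3.2.** *For every $p>0$, every $i$ and every $r>0$,*
$$Q_p\big(|\sqrt{\nu_i}-\sqrt{\bar\nu_i}|>r\big)\le2e^{-r^2}.$$

## 3.2 The mean and the I-projection

A positive $\hat x\in\mathcal C$ minimizes $\mathcal D(\cdot\|p)$ exactly when $\sum_i(x_i-\hat x_i)\ln(p_i/\hat x_i)\le0$ for all $x\in\mathcal C$. The mean satisfies a perturbed form of this condition.

**Lemma 3.3.** *For every $p>0$ there is a vector $y>0$ such that*

1. *$\ln(p/y)$ lies in the row space of $M$;*
2. *$0\le y_i-\bar\nu_i\le1$ for all $i$, and $\sum_i(y_i-\bar\nu_i)\le k$;*
3. *$\sum_i(x_i-\bar\nu_i)\ln(p_i/y_i)\le l$ for all $x\in\mathcal C$.*

In the proof, $y_i-\bar\nu_i$ is the increase in the mean flow on arc $i$ when one unit is injected at its tail. These increases add up to at most 1 at each vertex. The resulting bound by $k$ is analogous to Foster's theorem on effective resistances [Fos49].

Combine part 3 with the identity

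$$\mathcal D(\bar\nu\|p)-\mathcal D(x\|p)=\mathcal D(\bar\nu\|y)-\mathcal D(x\|y)+\sum_i(x_i-\bar\nu_i)\ln(p_i/y_i).$$

This gives

$$\mathcal D(\bar\nu\|p)-\mathcal D(x\|p)\le l+\mathcal D(\bar\nu\|y)\qquad\text{for all }x\in\mathcal C.\tag{3.1}$$

By (2.1), $\mathcal D(\bar\nu\|y)\le\sum_i(y_i-\bar\nu_i)^2/y_i$. The $i$th term of this sum is at most $y_i-\bar\nu_i$, so the sum is at most $k$. If $\bar\nu_i\ge x_i^*/4$, the term is also at most $4(y_i-\bar\nu_i)/x^*_{\min}$. Otherwise it is at most $1\le4(\sqrt{x_i^*}-\sqrt{\bar\nu_i})^2/x^*_{\min}$. Therefore

$$\mathcal D(\bar\nu\|y)\le\min\left(k,\ \frac{4k+4h^2(\bar\nu,x^*)}{x^*_{\min}}\right).\tag{3.2}$$

In particular the mean minimizes the I-divergence up to $k+l$, whatever $m$, $p$ and the data are. The second bound in (3.2) shows that the cost of the equalities decreases as the counts grow. This is the source of the square root in (1.1).

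# 4 Concentration around the maximizing vector

If the sum is fixed, $\Pr$ equals $Q_\mu$. In general, Euler's integral for the factorial gives

$$\#_\mu\nu=\int_0^\infty e^{-t}\prod_i\frac{(t\mu_i)^{\nu_i}}{\nu_i!}\,dt.\tag{4.1}$$

So $\Pr$ is a mixture of the laws $Q_{t\mu}$. This parallels Proposition 3.1 of [Oik24], by which $x^*$ minimizes $\mathcal D(\cdot\|s^*\mu)$.

For $\varepsilon\in(0,1)$ define

$$L\triangleq\ln\frac{6m}\varepsilon,\qquad\Pi\triangleq\begin{cases}l+4k/x^*_{\min},&x^*_{\min}\ge8\Gamma,\\l+k,&\text{otherwise},\end{cases}\qquad B\triangleq\sqrt{2\Gamma(\Pi+2L)}.\tag{4.2}$$

Let $\mathcal S$ be the span of the rows of $M$ and the all-ones vector, and put

$$R\triangleq\max\Big\{\|f\|_\infty^2:\ f\in\mathcal S,\ \sum_ix_i^*f_i^2\le1\Big\}.\tag{4.3}$$

This quantity plays the part of a largest effective resistance. It is at most $1/x^*_{\min}$, and it can be much smaller.

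**Lemma 4.1.** *Let $\mathcal C$ be a network system with $x^*>0$, and suppose that $G^*\neq0$ or the sum is fixed. There is a set $Y\subseteq X$ with $\Pr(Y)\ge1-\varepsilon$ such that, for all $\nu\in Y$ and all $i$,*

1. *$|\sqrt{\nu_i}-\sqrt{x_i^*}|\le\sqrt L+B$;*
2. *if $36RB^2\le1$, then also $|\sqrt{\nu_i}-\sqrt{x_i^*}|\le\sqrt L+1+4B\sqrt{Rx_i^*}$.*

The proof is in Appendix B. The condition $x^*>1/2$ of [Oik24] is not needed, so there may be far more categories than balls. Nor is there any restriction on the ratio $x^*_{\max}/s^*$.

# 5 Large problems: scaling and the threshold

## 5.1 Scaling the bounds

Multiply $b^\pm$ by a factor $c>0$ for which the finite entries remain integers. Every positive integer qualifies. Since $G$ and $h^2$ are homogeneous of degree 1, the maximizer becomes $cx^*$, the constants $\kappa$ and $\Gamma$ do not change, and $R$ becomes $R/c$. In this section $x^*$ and $R$ refer to the unscaled problem, and $\Pi$ and $B$ to the scaled one.

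For $\vartheta\in(0,1]$ let

$$X_c\triangleq c\,\mathcal C\cap\mathbb N^m,\qquad\mathcal A_c(\vartheta)\triangleq\{\nu\in X_c:\|\nu-cx^*\|_\infty\le\vartheta\|cx^*\|_\infty\},\qquad\mathcal B_c(\vartheta)\triangleq X_c\setminus\mathcal A_c(\vartheta).$$

The last two are the sets (5.2) of [Oik24] at tolerance 0. Since $2(0.4)+0.4^2<1$, a vector $\nu\in X_c$ belongs to $\mathcal A_c(\vartheta)$ if

$$\max_i\big|\sqrt{\nu_i}-\sqrt{cx_i^*}\big|\le0.4\,\vartheta\sqrt{cx^*_{\max}}.\tag{5.1}$$

We have $\sqrt L\le B/2$. So Lemma 4.1(1) gives (5.1) once $15B^2\le\vartheta^2cx^*_{\max}$, that is, once

$$30\,\Gamma(\Pi+2L)\le\vartheta^2cx^*_{\max}.\tag{5.2}$$

As $\Pi\le l+k\le2k$, this holds for $c\ge c_1$, where

$$c_1\triangleq\frac{60\,\Gamma(k+L)}{\vartheta^2x^*_{\max}}.$$

If $cx^*_{\min}\ge8\Gamma$, then $\Pi=l+4k/(cx^*_{\min})$. Allow half of the right side of (5.2) for the term containing $k$, and half for the rest. Then (5.2) holds for $c\ge c_2$, where

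$$c_2\triangleq\max\left(\frac{8\Gamma}{x^*_{\min}},\ \ \frac{60\,\Gamma(l+2L)}{\vartheta^2x^*_{\max}},\ \ \frac{16}\vartheta\sqrt{\frac{\Gamma k}{x^*_{\min}x^*_{\max}}}\right).$$

Finally, $\sqrt L+1\le2\sqrt L$ and $B^2\le4\Gamma(k+L)$. Hence each of $\sqrt L+1$ and $4B\sqrt{Rx^*_{\max}}$ is at most half of the right side of (5.1) for $c\ge c_3$, where

$$c_3\triangleq\frac1{\vartheta^2}\max\left(\frac{100L}{x^*_{\max}},\ \ 1600\,\Gamma R\,(k+L)\right).$$

Such a $c$ also satisfies $36(R/c)B^2\le1$, so Lemma 4.1(2) applies and gives (5.1).

## 5.2 The threshold

Any one of the three conditions is sufficient, which proves our main result.

**Theorem 5.1.** *Let $\mathcal C$ be a bounded network system with $k$ constraints, $l$ of them inequalities, and let $\mu>0$. Assume that $x^*>0$, and that $G^*\ne0$ or the sum is fixed. Given $\varepsilon\in(0,1)$ and $\vartheta\in(0,1]$, put*
$$\hat c\triangleq\min(c_1,c_2,c_3).$$
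*Then for every $c\ge\hat c$ that keeps the data integral,*
$$\frac{\#_\mu\mathcal A_c(\vartheta)}{\#_\mu X_c}\ge1-\varepsilon.$$

**Corollary 5.2.** *For each $K$ there is a constant $C_K$ such that, for every $K$-balanced network system,*

1. *$\hat c$ is at most the quantity (1.1);*
2. *if the categories are the cells of an $N\times N$ table, and the constraints are equalities or inequalities on its row and column sums, then $\hat c\le C_K\ln(N/\varepsilon)/\vartheta^2$.*

Part 1 is the bound $c_2$. In part 2, every $f\in\mathcal S$ is a function of the row plus a function of the column. The orthogonal projection onto such functions has diagonal entries $2/N-1/N^2$. So $R\le2/N$, and we apply $c_3$ with $k\le2N$.

# 6 Examples

We first show that each term of (1.1) is needed. Here $\Pr$ refers to the scaled problem and $c$ is an integer.

**Proposition 6.1.** *The following network systems have fixed sum and $x^*=\mu\in[1,3]^m$.*

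1. *Take $m\ge2$, $\mu=(1,\dots,1)$ and the single constraint $|x|=m$. If $\vartheta\le1/4$, $\varepsilon\le1/2$ and $1\le\vartheta^2c\le\frac1{36}\ln\frac m{2\varepsilon}$, then $\Pr(\mathcal B_c(\vartheta))>\varepsilon$.*
2. *Take $\mu=(1,\dots,1)$ and the constraints $x_0+\dots+x_l=l+1$ and $x_1,\dots,x_l\le1$. If $1/\vartheta\le c\le(l-1)/(18\vartheta^2)$, then $\Pr(\mathcal B_c(\vartheta))\ge1/2$.*
3. *Let $\vartheta=1/(384\sigma)$, where $\sigma$ is a positive integer. There is a sequence of systems with $l=0$, $m\le2k$ and $k\to\infty$, and there are factors $c\ge\sqrt k/(167\vartheta)$, such that $\Pr(\mathcal B_c(\vartheta))\to1$.*

**Example 6.2.** Outside the network class, exact constraints can force an exponential threshold. Take $m=2J+2$ categories $x_0,x_0',\dots,x_J,x_J'$ with

$$x_j+x_j'=2\quad(0\le j\le J),\qquad2x_j-x_{j+1}=1\quad(0\le j<J).$$

Let $\mu_j=1+2^{j-J-1}$ and $\mu_j'=2-\mu_j$. The sum is fixed and $\mu$ is feasible, so $x^*=\mu$. (Doubling the data and the prior makes the problem 3-balanced.)

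A feasible count vector at scale $c$ has $\nu_J-c=2^J(\nu_0-c)$ and $0\le\nu_J\le2c$. For $c<2^J$ the only such vector is $(c,\dots,c)$. It lies in $\mathcal B_c(\vartheta)$ for every $\vartheta<1/3$.

**Example 6.3.** In the system of Proposition 6.1(1), let $\vartheta<1$ and $\nu^*=(c,\dots,c)$, and group the coordinates in pairs. Changing the first pair to $(2c,0)$ gives a vector in $\mathcal B_c(\vartheta)$, and divides the number of realizations by at most $4^c$. Letting any other pair range over $(c,c)$ and $(c\pm1,c\mp1)$ multiplies that number by $1+2c/(c+1)\ge2$. Thus

$$\#_\mu\mathcal B_c(\vartheta)/\#_\mu\nu^*\ge4^{-c}\,2^{\lfloor m/2\rfloor-1}.$$

The single vector $\nu^*$ cannot dominate $\mathcal B_c(\vartheta)$ until $c$ is of order $m$. For fixed $\vartheta$, the set $\mathcal A_c(\vartheta)$ does so at order $\ln m$.

# 7 Conclusion

Under network constraints with integer data, $\ell_\infty$ concentration needs no tolerance. For balanced problems its threshold is governed by the three terms of (1.1), each of which is necessary. We do not know whether (1.1) holds for every totally unimodular matrix. Midpoint log-concavity is available there [LMY26], but our proof of Lemma 3.3 uses the vertices of a graph.

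# Appendix A  Proofs

**Proof of Proposition 2.2**

Let $x\in\mathcal C$, $s=|x|$ and $\Delta=G^*-G(x\|\mu)$. From the definitions, $G(x\|\mu)=g\cdot x-\mathcal D(x\|s\chi^*)$. Hence

$$\Delta=\mathcal D(x\|s\chi^*)+g\cdot(x^*-x).$$

The last term is non-negative because $x^*$ is optimal, so both terms lie in $[0,\Delta]$.

1. If $s=s^*$, then $\Delta\ge\mathcal D(x\|x^*)\ge h^2(x,x^*)$.

2. We have $(s^*-s)G^*/s^*=g\cdot(x^*-x)+g\cdot(x-s\chi^*)$. The entries of $x-s\chi^*$ sum to 0, and Pinsker's inequality bounds its $\ell_1$ norm by $\sqrt{2s\Delta}$. Therefore
$$H|s-s^*|\le\Delta+\omega\sqrt{s\Delta/2}.$$
Put $d=|\sqrt s-\sqrt{s^*}|$, so that $|s-s^*|\ge\max(d^2,d\sqrt s)$. According to which term on the right is larger, we get $d^2\le2\Delta/H$ or $d^2\le2\omega^2\Delta/H^2$. Finally,
$$h(x,x^*)\le h(x,s\chi^*)+d\le\sqrt\Delta+d,$$
so $h^2(x,x^*)\le2\Delta+2d^2$. ∎

**Proof of Lemma 3.1**

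We use Theorem 1.4 of [KL19]. If $f_1,\dots,f_4:\mathbb Z\to(0,\infty)$ satisfy

$$f_1(z)f_2(z')\le f_3\Big(\Big\lfloor\frac{z+z'}2\Big\rfloor\Big)f_4\Big(\Big\lceil\frac{z+z'}2\Big\rceil\Big)\quad\text{for all }z,z',\tag{A.1}$$

then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$. The same holds for non-negative functions of finite support. [Add $\eta e^{-|z|}$ to $f_1,f_2$ and $\eta^{1/3}e^{-|z|}$ to $f_3,f_4$. This preserves (A.1) for small $\eta$, and we let $\eta\to0$.]

By monotone convergence we may assume that the weights have finite supports. We may also assume $Z(\beta)Z(\beta')>0$. We use induction on the number of arcs.

If $u\ne v$, then $(\beta+\beta')_u$ is odd, so some arc meets $u$. Consequently, if there are no arcs, then $u=v$, all four vectors vanish, and the claim is trivial. If there are arcs and $u=v$, the hypothesis does not depend on $u$, and we choose $u=v$ to be an endpoint of an arc.

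So let $a$ be an arc meeting $u$, with weight $w$. Reversing $a$ and replacing $w(z)$ by $w(-z)$ leaves $Z$ unchanged. We may therefore suppose that $a$ runs from $u$ to some $u'$. Put $d=1_u-1_{u'}$, and let $Z'$ be the function $Z$ for the graph without $a$. Define

$$\begin{aligned}f_1(z)&=w(z)Z'(\beta-zd),&f_2(z)&=w(z)Z'(\beta'-zd),\\f_3(z)&=w(z)Z'(\gamma'-zd),&f_4(z)&=w(z)Z'(\gamma-zd).\end{aligned}$$

Their sums are $Z(\beta),Z(\beta'),Z(\gamma'),Z(\gamma)$, so it suffices to check (A.1).

Let $z_-$ and $z_+$ be the floor and ceiling of $(z+z')/2$. Log-concavity gives $w(z)w(z')\le w(z_-)w(z_+)$. The vectors $\gamma-z_+d$ and $\gamma'-z_-d$ have the same sum as $\beta-zd$ and $\beta'-z'd$. Their difference is $1_u-1_v$ if $z_+=z_-$, and $1_{u'}-1_v$ otherwise. In both cases the induction hypothesis applies to $Z'$, and (A.1) follows. ∎

**Proof of Proposition 3.2**

Give category arc $i$ the *Poisson weight* $p_i^z/z!$ for $z\ge0$. Give constraint arc $j$ the indicator function of $[b_j^-,b_j^+]$. Then $Q_p$ is the law of the category values of a circulation drawn in proportion to its weight. Every $Z(\beta)$ is finite, since $\beta$ and the category values determine the values on the tree.

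If arc $i$ runs from $u$ to $v$ and $d=1_u-1_v$, then

$$\mathbb E\,\nu_i=p_i\frac{Z(-d)}{Z(0)},\qquad\mathbb E\,\nu_i(\nu_i-1)=p_i^2\frac{Z(-2d)}{Z(0)}.$$

Lemma 3.1 gives $Z(-2d)Z(0)\le Z(-d)^2$, that is, $\operatorname{Var}\nu_i\le\mathbb E\,\nu_i$.

This remains true with $p_ie^\theta$ in place of $p_i$. Hence $F(\theta)=\ln\mathbb Ee^{\theta\nu_i}$ satisfies $F''\le F'$, and $e^{-\theta}F'(\theta)$ is non-increasing. Integrating from 0 in either direction gives $F(\theta)\le\bar\nu_i(e^\theta-1)$.

By Chernoff's bound, the upper tail at $z\ge\bar\nu_i$ and the lower tail at $0\le z\le\bar\nu_i$ each have probability at most $e^{-\mathcal D(z\|\bar\nu_i)}$. Now apply (2.1). ∎

**Proof of Lemma 3.3**

Use the weights of the previous proof. For every ordered pair of distinct vertices, add two *auxiliary arcs* with Poisson weight $\eta^z/z!$, where $\eta>0$. Now $0<Z(\beta)<\infty$ for every integer $\beta$ with sum 0, and this stays true after any one arc is deleted. We let $\eta\to0$ at the end.

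Fix a vertex $o$. For each vertex $u$, let $P^u$ be the law of a flow with $\partial\varphi=1_u-1_o$, drawn in proportion to its weight. Thus $P^o$ is the law of a circulation, and we denote its mean by $\bar\varphi$. For an arc $a$ from $u$ to $v$ put

$$\lambda_a=\ln Z(1_u-1_o)-\ln Z(1_v-1_o).$$

These are potential differences, so

$$\sum_a\lambda_a\psi_a=0\quad\text{for every real circulation }\psi.\tag{A.2}$$

For a category or auxiliary arc with Poisson parameter $p_a$, define $y_a=p_ae^{-\lambda_a}$.

*Part 1.* Apply (A.2) to the circulation that equals $x$ on the category arcs, $Mx$ on the tree, and 0 elsewhere. As $x\in\mathbb R^m$ is arbitrary, $\ln(p_i/y_i)=\lambda_i=-\sum_j\lambda_jM_{ji}$.

*Part 2.* The mean under $P^u$ of a Poisson arc $a$ from $u$ to $v$ is

$$p_a\,\frac{Z(1_v-1_o)}{Z(1_u-1_o)}=y_a.\tag{A.3}$$

In particular $y_a=\bar\varphi_a$ if $u=o$. The same equality holds for a loop, where both sides are $p_a$.

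Let $u\ne o$, and consider any non-loop arc meeting $u$, of any kind. Reverse it if necessary, so that it runs from $u$ to $u'$. Put $d=1_u-1_{u'}$, and let $Z'$ refer to the graph without this arc. The likelihood ratio of its value $z$ under $P^u$ and $P^o$ is proportional to $Z'(1_u-1_o-zd)/Z'(-zd)$. This ratio is non-decreasing in $z$, because

$$Z'(1_u-1_o-zd)\,Z'(-(z+1)d)\le Z'(1_u-1_o-(z+1)d)\,Z'(-zd).$$

Indeed, the two arguments on the right differ by $1_{u'}-1_o$, so Lemma 3.1 applies.

Hence the mean outflow from $u$ along each arc is at least as large under $P^u$ as under $P^o$. These increases add up to exactly 1. By (A.3), the numbers $y_a-\bar\varphi_a$ over the Poisson arcs with tail $u$ are non-negative and have sum at most 1. There are $k$ vertices other than $o$, which gives part 2.

*Part 3.* Let constraint arc $j$ run from $u$ to $v$, and put $d=1_u-1_v$. Lemma 3.1 gives

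$$Z(-d)\,Z(1_u-1_o)\le Z(1_v-1_o)\,Z(0),$$

so $Z(-d)/Z(0)\le e^{-\lambda_j}$. The same lemma shows that $r\mapsto Z(-rd)$ is log-concave.

Subtracting an integer $r\ge1$ from $\varphi_j$ preserves the weight of a feasible circulation with $\varphi_j\ge b_j^-+r$. Thus

$$P^o(\varphi_j\ge b_j^-+r)\le Z(-rd)/Z(0)\le e^{-r\lambda_j}.$$

If $\lambda_j>0$, this forces $b_j^-$ to be finite, and summing over $r$ gives

$$\lambda_j(\bar\varphi_j-b_j^-)\le\lambda_j/(e^{\lambda_j}-1)\le1.$$

If $\lambda_j<0$, we argue in the same way with the arc reversed. In all cases $\lambda_j(\bar\varphi_j-z)\le1$ for every $z\in[b_j^-,b_j^+]$. For an equality constraint the left side is 0.

For an auxiliary arc, part 2 gives $0\le\bar\varphi_a\le\eta e^{-\lambda_a}$, so $\lambda_a\bar\varphi_a\le\eta$. Now apply (A.2) to $\bar\varphi$ and to the circulation defined by $x\in\mathcal C$:

$$\sum_i\lambda_i(x_i-\bar\varphi_i)=\sum_j\lambda_j\big(\bar\varphi_j-(Mx)_j\big)+\sum_{a\text{ auxiliary}}\lambda_a\bar\varphi_a\le l+2k(k+1)\eta.$$

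As $\eta\to0$, $\bar\varphi_i\to\bar\nu_i>0$ by dominated convergence. Since $\bar\varphi_i\le y_i\le\bar\varphi_i+1$, the vectors $(y_1,\dots,y_m)$ have a positive limit along a subsequence. That limit has all three properties. ∎

**Proof of Proposition 6.1**

When the sum is fixed and $\mu$ is feasible, $G(x\|\mu)$ is a constant minus $\mathcal D(x\|\mu)$. So $x^*=\mu$ in each case.

*Part 1.* Here $\nu$ is multinomial. We use two known inequalities.

- A binomial variable with mean $c$ and success probability at most $1/2$ is at least $(1+\zeta)c$ with probability at least $e^{-9\zeta^2c}$, provided $0<\zeta\le1/2$ and $\zeta^2c\ge3$ [KY15].
- A multinomial vector satisfies $\Pr(\nu_i\le z\text{ for all }i)\le\prod_i\Pr(\nu_i\le z)$ [Mal68].

With $\zeta=2\vartheta$ they give

$$\Pr(\mathcal B_c(\vartheta))\ge1-(1-2\varepsilon/m)^m\ge1-e^{-2\varepsilon}>\varepsilon.$$

*Part 2.* Write $\nu_j=c-z_j$ for $j\ge1$, and $\nu_0=c+S$ with $S=\sum_jz_j$. The probability of the value $S$ is proportional to $A_S/(c+S)!$, where

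$$A_S=\sum_{|z|=S}\ \prod_j\frac1{(c-z_j)!},\qquad0\le z_j\le c.$$

Counting the ways to raise one $z_j$ by 1 gives

$$(S+1)A_{S+1}=\sum_{|z|=S}\frac{\sum_j(z_j+1)(c-z_j)}{\prod_j(c-z_j)!}\ge\big((S+l)c-S(S+1)\big)A_S.$$

So $S+1$ is at least as likely as $S$ whenever $2(S+1)^2\le(l-1)c$. Under our hypotheses the probabilities are therefore non-decreasing up to $S=2\lfloor\vartheta c\rfloor+1\le3\vartheta c$. Hence $\Pr(S\le\vartheta c)\le1/2$.

*Part 3.* Join two vertices by $W\ge2$ long paths and one short path, all internally disjoint. Each long path has $6W$ forward arcs with prior 1 and $6W$ backward arcs with prior 3. The short path has one forward and one backward arc, both with prior 1. These arcs are the categories.

At every vertex but one, require the net outflow of $x$ to equal that of $\mu$. Then $l=0$, $m=12W^2+2$ and $k=12W^2-W+2$. Take $c=8\sigma W$, which is at least $\sqrt k/(167\vartheta)$.

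A feasible vector has the values $c+z_j$ and $3c-z_j$ on the forward and backward arcs of long path $j$. On the short path it has the values $c-S$ and $c+S$, where $S=\sum_jz_j$. So the sum is fixed. The law of $(z_1,\dots,z_W)$ is proportional to $\rho(S)\prod_jq(z_j)^{6W}$, where

$$q(z)=\frac{3^{-z}\,c!\,(3c)!}{(c+z)!\,(3c-z)!},\qquad\rho(S)=\frac{c!^2}{(c+S)!\,(c-S)!}\le1.$$

Both functions are 0 when a factorial has a negative argument. Let $P_W$ make the $z_j$ independent, each with law proportional to $q^{6W}$. Then

$$\Pr(S\ge-W/16)\le\frac{P_W(S\ge-W/16)}{\mathbb E_{P_W}\,\rho(S)}.\tag{A.4}$$

From $q(z+1)/q(z)=(3c-z)/(3(c+z+1))$ we get, as $W\to\infty$,

$$q(z)^{6W}\to\exp\big(-(z^2+z/2)/(2\sigma)\big).$$

By log-concavity, the tails are eventually bounded by a geometric sequence with any prescribed ratio. So the moments and the moment generating functions converge. The limit law has cumulant generating function

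$$F(\theta)=-\frac\theta4+\frac{\sigma\theta^2}2+\ln\frac{\Theta(\sigma\theta-1/4)}{\Theta(-1/4)},$$

where, by Poisson summation,

$$\Theta(\xi)=\frac1{\sqrt{2\pi\sigma}}\sum_{z\in\mathbb Z}e^{-(z-\xi)^2/(2\sigma)}=1+2\sum_{j\ge1}e^{-2\pi^2\sigma j^2}\cos2\pi j\xi.$$

Both $|\Theta-1|$ and $|\Theta'|$ are below $10^{-7}/\sigma$.

For $\theta=3/(16\sigma)$, the number $F(\theta)+\theta/16$ is within $10^{-6}/\sigma$ of $-9/(512\sigma)$. By Chernoff's bound, the numerator in (A.4) is at most $e^{-0.017W/\sigma}$ for large $W$.

The mean $F'(0)$ is within $10^{-6}$ of $-1/4$, so $P_W(|S|\le0.3W)\to1$ by Chebyshev's inequality. On that event,

$$\rho(S)\ge(1-|S|/c)^{|S|}\ge e^{-S^2/(c-|S|)}\ge e^{-0.012W/\sigma}.$$

Thus (A.4) tends to 0. Since $W/16=\vartheta\|cx^*\|_\infty$, the claim follows. ∎

# Appendix B  Proof of Lemma 4.1

By (4.1) there is a random pair $(\nu,T)$ in which $\nu$ has law $\Pr$, and the conditional law of $\nu$ given $T=t$ is $Q_{t\mu}$. Let $\bar\nu(t)$ be the mean of $Q_{t\mu}$, and let $y(t)$ be a vector given by Lemma 3.3. Put

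$$n_t=|\bar\nu(t)|,\qquad h_t=h(\bar\nu(t),x^*),\qquad E_t=\mathcal D(\bar\nu(t)\|y(t)),\qquad D_t=\mathcal D(n_t\|t).$$

The main task is to show that

$$\Pr(h_T>B)\le2\varepsilon/3.\tag{B.1}$$

## B.1 A basic inequality

By (3.2) and the definition of $\Pi$,

$$l+E_t\le\Pi+\frac{h_t^2}{2\Gamma}.\tag{B.2}$$

For $\alpha\in[0,1]$, let $x=(1-\alpha)\bar\nu(t)+\alpha x^*$ and $s=|x|=n_t+\alpha(s^*-n_t)$. Concavity of $G$ and (2.3) give

$$G(x\|\mu)-G(\bar\nu(t)\|\mu)\ge\alpha\kappa h_t^2.$$

For every non-negative vector $x$ we also have

$$G(x\|\mu)=\mathcal D(|x|\,\|\,t)-\mathcal D(x\|t\mu)+t(|\mu|-1).$$

Together with (3.1) and (B.2), these give

$$\alpha\kappa h_t^2\le\Pi+\frac{h_t^2}{2\Gamma}+\mathcal D(s\|t)-\mathcal D(n_t\|t).\tag{B.3}$$

If the sum is fixed, then $s=n_t$. Taking $\alpha=\kappa=\Gamma=1$ gives $h_t^2\le2\Pi\le B^2$, and (B.1) holds. In §B.2 and §B.3 we therefore take $\Gamma=10^4/\kappa^2$.

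## B.2 The mixing variable

Given $\nu$ with sum $n$, the density of $T$ is proportional to $e^{-\mathcal D(n\|t)}$. By convexity, $\mathcal D(n\|(n+t)/2)\le\mathcal D(n\|t)/2$. Hence

$$\int_0^\infty e^{-\mathcal D(n\|t)/2}\,dt\le2\int_0^\infty e^{-\mathcal D(n\|t)}\,dt,$$

and so $\mathbb E\exp\big(\tfrac12\mathcal D(|\nu|\,\|\,T)\big)\le2$. Jensen's inequality, conditionally on $T$, gives $\mathbb Ee^{D_T/2}\le2$. Therefore

$$\Pr(D_T>2L)\le2e^{-L}\le\varepsilon/3.\tag{B.4}$$

Put $t_0=e^{-\kappa/3}s^*/8$, and note that $t_0\ge4s^*/49$. Suppose that $D_t\le2L$. There are three cases.

**Case 1.** $n_t\ge s^*/49$. Take $\alpha=\kappa/256$, so that $s\le2n_t$. We have the identity

$$\mathcal D(s\|t)+\mathcal D(2n_t-s\|t)-2D_t=\mathcal D(s\|n_t)+\mathcal D(2n_t-s\|n_t).$$

By (2.1) the right side is at most $2(s-n_t)^2/n_t$. Also by (2.1),

$$|s^*-n_t|\le h_t\big(\sqrt{s^*}+\sqrt{n_t}\big)\le8h_t\sqrt{n_t}.$$

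Thus $\mathcal D(s\|t)-D_t\le D_t+128\alpha^2h_t^2$. Since $\alpha\kappa-128\alpha^2=\kappa^2/512\ge1/\Gamma$, (B.3) yields $h_t^2\le2\Gamma(\Pi+D_t)\le B^2$.

**Case 2.** $n_t<s^*/49$ and $t\ge t_0$. Then $D_t\ge(\sqrt t-\sqrt{n_t})^2\ge s^*/49$. Hence $h_t^2\le s^*+n_t\le50D_t\le B^2$.

**Case 3.** $n_t<s^*/49$ and $t<t_0$. Then $h_t^2\le2s^*$, which is at most $B^2$ unless

$$s^*>\Gamma(\Pi+2L).\tag{B.5}$$

So (B.1) follows from (B.4) once we show that (B.5) implies $\Pr(T<t_0)\le\varepsilon/3$.

## B.3 Small values of the mixing variable

Assume (B.5), and put $A=2s^*/\Gamma$. Let $0<t\le2t_0$ and $s=te^{\kappa/3}$, so that $s\le s^*/4$. We claim that

$$n_t\ge s-\sqrt{2As}.\tag{B.6}$$

We may suppose $n_t<s$. Then (2.1) gives $(s^*-n_t)/3\le h_t^2\le2s^*$, and so $\Pi+h_t^2/(2\Gamma)\le A$. Taking $\alpha=(s-n_t)/(s^*-n_t)$ in (B.3), we get

$$\frac\kappa3(s-n_t)\le A+\mathcal D(s\|t)-\mathcal D(n_t\|t)=A+\frac\kappa3(s-n_t)-\mathcal D(n_t\|s).$$

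Thus $\mathcal D(n_t\|s)\le A$. For $n_t<s$ we have $\mathcal D(n_t\|s)\ge(s-n_t)^2/(2s)$, which proves (B.6).

Let $\tau$ be the density of $T$. By (4.1) and (B.6),

$$(\ln\tau)'(t)=\frac{n_t}t-1\ge e^{\kappa/3}-1-\sqrt{2Ae^{\kappa/3}/t},\qquad0<t\le2t_0.$$

For $t\le t_0$, integrate over $[t,t+t_0]$ and use $1-e^{-\kappa/3}\ge\kappa/4$:

$$\ln\frac{\tau(t+t_0)}{\tau(t)}\ge\frac{(1-e^{-\kappa/3})s^*}8-\sqrt{As^*}\ge\Big(\frac1{32}-\frac{\sqrt2}{100}\Big)\kappa s^*\ge\frac{\kappa s^*}{60}\ge L.$$

The last step uses (B.5). Integrating $\tau(t)\le e^{-L}\tau(t+t_0)$ over $(0,t_0)$ gives $\Pr(T<t_0)\le e^{-L}\le\varepsilon/3$. This completes the proof of (B.1).

## B.4 The two bounds

Apply Proposition 3.2 conditionally on $T$, with $r=\sqrt L$. The probability that $|\sqrt{\nu_i}-\sqrt{\bar\nu_i(T)}|>\sqrt L$ for some $i$ is at most $2me^{-L}=\varepsilon/3$. So, with probability at least $1-\varepsilon$,

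$$h_T\le B\qquad\text{and}\qquad\max_i\big|\sqrt{\nu_i}-\sqrt{\bar\nu_i(T)}\big|\le\sqrt L.\tag{B.7}$$

We show that (B.7) implies both bounds of the lemma. The first follows from the triangle inequality.

For the second, fix $t$ with $h_t\le B$ and write $y=y(t)$. By (B.2), $E_t\le B^2$. Hence

$$h(y,x^*)\le\sqrt{E_t}+h_t\le2B.$$

The vector $f=\ln(y/x^*)$ has entries

$$f_i=\ln(t/s^*)+g_i-\ln(t\mu_i/y_i),$$

so it belongs to $\mathcal S$ by Lemma 3.3(1).

Put $f'=f/\max(1,\|f\|_\infty)$. For $|z|\le1$ we have $0.393|z|\le|e^{z/2}-1|\le0.65|z|$. Therefore

$$\frac{0.393^2\|f'\|_\infty^2}R\le\sum_ix_i^*\big(e^{f_i'/2}-1\big)^2\le\sum_ix_i^*\big(e^{f_i/2}-1\big)^2=h^2(y,x^*)\le4B^2.$$

If $36RB^2\le1$, this gives $\|f'\|_\infty\le5.1B\sqrt R<1$. So $f=f'$, and

$$\big|\sqrt{y_i}-\sqrt{x_i^*}\big|\le0.65\,|f_i|\sqrt{x_i^*}\le4B\sqrt{Rx_i^*}.$$

Finally, $|\sqrt{y_i}-\sqrt{\bar\nu_i(t)}|\le1$ by Lemma 3.3(2). Adding these two estimates to the second one in (B.7) gives the second bound. ∎
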